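# How Far Can Randomized Delays Replace Action Chunking? A Square-Root Barrier in Position Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazzati et al. (2026) found that an action chunking policy can often be run one action at a time, from randomly delayed observations, with little loss. We determine the limit of this substitution under absolute position control. We construct a task of horizon $H$ in which the demonstrator makes one random choice and keeps it, and each query of the learned policy adds an error $\epsilon$. Chunks of length $k\le H$ keep the choice and accumulate error $O(\epsilon H/k)$. A fixed delay, a randomized delay or a temporal ensemble that keeps the choice must accumulate error $\Omega(\epsilon\sqrt H)$, for every chunk length. More generally, consider rules that switch among $b$ delay distributions without looking at the rollout. For $H\ge64^{b+1}$, the best error they can achieve on this task is $\Theta(\epsilon\,bH^{1/(b+1)})$.

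We also show that independent, identically distributed delays with mean lag $m$ and fresh samples reverse the choice at least $(m^2-1)/4$ times in expectation over an unbounded rollout. The constant is sharp. Finally, a rule that observes the choice, and uses it to switch between just two delay distributions, achieves error $O(\epsilon\log H)$.

## 1 Introduction

An action chunking policy maps one observation to the next $k$ actions [2, 3]. Lazzati et al. [1] view such a policy as a collection of $k$ delayed predictors. Their *randomized delay ensemble* (RDE) consults one of these at random at every step, and it roughly matches chunked execution on their benchmarks. Their theory points the same way. For absolute position control, they note that chunked and delayed execution both reduce the cumulative error from order $H^2\epsilon$ to order $H^2\epsilon/k$.

They also report an exception. At 50–60 Hz, delays no longer reproduce the performance of chunking, and grouping actions into sub-chunks of five helps considerably. Among future directions, they propose choosing the delays adaptively. This raises three questions:

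1. **Range:** Can delays replace chunks of any length?
2. **Design:** How much is gained by changing the delay distribution, averaging predictions, or switching distributions during the episode?
3. **Frequency:** Can a faster control loop hurt delays even when the demonstrator is Markovian?

We answer these questions for absolute position control. In this setting each action is predicted from the outcome of one earlier action, so the actions of a rollout form a family tree. Errors add up along lines of descent, and so accuracy calls for a shallow tree. A decision is passed on only to descendants, and so consistency calls for the late actions to share an ancestor. Chunking meets both demands, because one query supplies $k$ actions. We show that a small repertoire of delay distributions cannot.

The table gives the error, in units of $\epsilon$, at which each method solves our task with probability at least $0.9$.

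| Deployment | Error |
|---|---|
| Markovian | $H$ |
| Best single delay distribution, averaging allowed | $\Theta(\sqrt H)$ |
| Best switching among $b$ distributions, blind to the rollout ($H\ge64^{b+1}$) | $\Theta(bH^{1/(b+1)})$ |
| Two distributions, switched by observing the decision | $O(\log H)$ |
| Action chunking with length $k\le H$ | $O(H/k)$ |

The lower bounds hold even if the switching rule has a perfect clock and knows when the decision is made.

**Organization.** Sections 2 and 3 cover earlier work and the model. Section 4 gives the lower bound and a matching construction. Section 5 computes sharp constants for a single distribution and relates them to control frequency. Section 6 treats feedback, and Section 7 lists open directions. Proofs are in the appendices.

## 2 Related Work

**Theory of action chunking.** Simchowitz et al. [4] prove exponential compounding error for smooth Markovian imitators, and Zhang et al. [5] show that chunking prevents it under open-loop stability. The closest work is [1], which proves the same upper bound for chunked and delayed policies under Lipschitz dynamics. That bound concerns a sum of state rewards, so it depends only on the law of each state separately. Our results concern the joint law of the states at different times, and they do not contradict it. We know of no earlier lower bound that holds over all delay distributions and separates them from chunking.

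**Temporal consistency.** Switching between modes at replanning is a known failure [3, 7]. Bidirectional decoding [8] and real-time chunking [9] counter it by tying new predictions to earlier ones, and our feedback rule borrows this idea. Park and Levine [6] find that random delays perform well, but below chunking, on a 50 Hz benchmark. Zeng et al. [7] trace the need for chunks mainly to non-Markovian demonstrators. Our demonstrator is Markovian and fully observed, and a Markovian imitator never changes mode. The inconsistency comes from the delays alone.

**Random genealogies.** With one delay distribution, our family tree is the Hammond–Sheffield urn [10], a special case of the seed bank model of Kaj, Krone and Lascoux [11]; see also [12, 13]. It is known from [11] that lineages merge on the scale of the squared mean lag, and a similar effect drives the Kruskal count [14]. We use the decoupling of lineages from [10, 13] and the representation of a Markov chain by stacks [15]. Our contributions are the link to delayed policies, the matching bounds for switching among $b$ arbitrary distributions, and the sharp inequalities of Section 5.

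## 3 Preliminaries

We write $[k]=\{1,\dots,k\}$ and use natural logarithms. Under *absolute position control*, the dynamics are $s_{t+1}=a_t$. The episode consists of steps $1,\dots,H$. The demonstrator reaches $s_1$ along a deterministic run-up $(s_t)_{t\le1}$, and these states are available to the learner as past observations.

**Policy notation.** A query $\hat\pi_k(s)$ samples $k$ actions, the $\ell$th of which is $[\hat\pi_k(s)]_\ell$. Queries on observations from different times use independent randomness. Repeated uses of one observation may share a sample or draw fresh ones, except in Section 5. Action chunking, AC$(k)$, executes a whole sample and then queries again.

At step $t$, the prediction with *lag* $\ell\in[k]$ is $[\hat\pi_k(s_{t-\ell+1})]_\ell$. The lag is the delay plus one. The input $s_{t-\ell+1}$ of this prediction equals $a_{t-\ell}$.

**Delay schedules.** A *schedule with $b$ laws* consists of distributions $\nu_1,\dots,\nu_b$ over probability vectors on $[k]$, together with a sequence of indices $Z_t\in[b]$. The sequence $Z$ is arbitrary and may be random. Given all of $Z$, the vectors $W_t\sim\nu_{Z_t}$ are independent. The pair $(Z,W)$ is independent of the policy's sampling randomness. The schedule plays

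$$a_t=\sum_{\ell=1}^kW_t(\ell)\,[\hat\pi_k(s_{t-\ell+1})]_\ell .$$

We call the schedule *selecting* if each $W_t$ puts all its mass on a single lag $L_t$.

Three deployments of [1] have $b=1$. Delay$(k)$ always selects lag $k$, RDE$(k)$ selects a uniform lag, and the temporal ensemble averages all lags. The exponentially weighted ensemble of [2] also has $b=1$. Larger $b$ allows a different law at each stage of a task, chosen for example by validation error.

**Lineages.** Fix $W$. A *lineage* from step $t$ is a chain that starts at $t$, moves from $x$ to $x-\ell$ with probability $W_x(\ell)$, and stops at its first nonpositive value. We call that value its *root*, and the number of moves $N_t$ its *depth*. For a selecting schedule, the lags determine the lineage, and $N_t$ counts the predictions that are composed to produce $a_t$. Depth is therefore the effective horizon of the deployment.

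Our bounds involve the quantity

$$\Gamma_b(n):=(n+1)\binom{n+b}{b},$$

which has order $n^{b+1}$ for fixed $b$.

## 4 Can Delays Shorten the Horizon and Keep a Decision?

### 4.1 Correct Marginals Do Not Make a Trajectory

We begin with a perfectly trained policy and an arbitrary Markovian demonstrator.

**Theorem 1.** *Let the demonstrator be Markovian, and let $\mu_t$ be the law of its action at step $t$. Suppose that $\hat\pi_k(s)$ has exactly the law of the demonstrator's next $k$ actions from $s$. Run a selecting schedule with $b$ laws, and put $\delta=\Pr(\max_{t\le H}N_t>n)$. Then $a_t\sim\mu_t$ for every $t$, and*

$$\frac1{H^2}\sum_{t,t'\in[H]}\mathrm{TV}\big(\mathrm{Law}(a_t,a_{t'}),\ \mu_t\otimes\mu_{t'}\big)\le\delta+\frac{\Gamma_b(n)}{H}.$$

Every sum of state rewards thus has the same expectation as under the demonstrator. Yet if the depth is well below $H^{1/(b+1)}$, two typical moments of one rollout look as if they came from two independent demonstrations. By contrast, AC$(k)$ with the same policy reproduces the law of the whole trajectory.

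### 4.2 A Task That Separates Delays from Chunks

**The fork task.** A state $(u,y,h)\in\mathbb Z\times[-1,1]\times\mathbb R$ records progress, lateral position and height. The run-up is $a_t=(t,0,0)$ for $t\le0$. From $(u,y,h)$, the demonstrator commands $(u+1,y,h)$. The one exception is at $u=0$, where it replaces $y$ by a fair sign. It thus picks one of two lanes and stays there, at height zero.

The learned policy is exact apart from a bias $\epsilon>0$ in height. It draws one fair sign $\xi$ per query and returns

$$[\hat\pi_k(u,y,h)]_\ell=(u+\ell,\ y',\ h+\epsilon),\qquad y'=\begin{cases}\xi&\text{if }u\le0<u+\ell,\\ y&\text{otherwise.}\end{cases}$$

In the metric $\max(2|\Delta u|,|\Delta y|,|\Delta h|)$, the dynamics are 1-Lipschitz, and each entry of the chunk is 1-Lipschitz in Wasserstein-1 distance.

Write $a_t=(t,y_t,h_t)$ and $I=\{t:H/2<t\le H\}$. A rollout *succeeds with tolerance* $n\in\mathbb N$ if it avoids two obstacles:

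- **A ceiling:** $h_t\le n\epsilon$ for all $t\in[H]$.
- **A lane divider:** either $y_t\ge1/2$ for all $t\in I$, or $y_t\le-1/2$ for all $t\in I$.

Let $\mathcal J$ be the probability of success. The learner has half of the episode in which to settle on a lane. AC$(k)$ settles at once, and it has $\mathcal J=1$ whenever $n\ge\lceil H/k\rceil+1$, however its chunks are aligned with the fork.

**Theorem 2.** *On the fork task, for every chunk length, every schedule with $b$ laws satisfies*

$$\mathcal J\le\frac{32\,\Gamma_b(4n)}{H}.$$

*In particular, if $H\ge64^{b+1}$ and $\mathcal J\ge1/2$, then $n\ge(b+1)H^{1/(b+1)}/256$.*

*If each law gives each lag an expected weight of at most $1/M$, then also $\mathcal J\le32/H+128n/M$, regardless of $b$.*

*These conclusions still hold if the ceiling constrains only the average of $h_t$ over $I$.*

For $b=1$, the success probability is $O(n^2/H)$. Take $k=\lceil H^{3/4}\rceil$ and $n=\lceil H^{1/4}\rceil+1$. Then chunking always succeeds, whereas every single-law deployment of the same policy succeeds with probability $O(H^{-1/2})$.

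The last clause gives a direct comparison with the rate $O(H^2\epsilon/k)$ of [1]. A single-law schedule that clears the divider with probability at least $3/4$ has expected cumulative height error $\Omega(H^{3/2}\epsilon)$, for every $k$.

The second bound limits ensembling itself. A schedule that spreads its weight over $M$ delays at every step needs tolerance $\Omega(M)$ on long episodes, even if it uses a new law at each step.

Exact tracking is not essential. Suppose that the lateral position and the height move only a fraction $\alpha\in(0,1]$ of the way to each command, and that the obstacles apply to the positions reached. Then the first bound holds with $4n$ replaced by $\lceil4n/\alpha\rceil$ (Appendix A).

### 4.3 The Lower Bound Is Attained

**Theorem 3.** *For all $b\ge1$ and $H\ge64^{b+1}$, there is a periodic selecting schedule with $b$ laws and chunk length at most $H^{b/(b+1)}$ that has $\mathcal J\ge0.9$ on the fork task whenever $n\ge11200\,bH^{1/(b+1)}$. This holds for every alignment of the period with the fork. For $b=1$, the schedule is RDE$(k)$ with $k=\Theta(\sqrt H)$.*

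The schedule runs RDE with a window that grows geometrically and then resets. The smallest window settles the decision, and each larger window copies it across a longer stretch of time. We have not optimized the constants.

> **Takeaway 1: On the fork task, one delay law can replace chunks only up to length of order $\sqrt H$.** The uniform law of [1] is already optimal up to a constant factor. Switching blindly among $b$ laws lowers the effective horizon to order $bH^{1/(b+1)}$, and no further.

## 5 The Cost of Random Delays Grows with Control Frequency

In this section the schedule selects independent lags from one law $w$ with mean $m$. It draws a fresh sample at every step, as RDE does in [1]. We remove the obstacles and let the rollout continue indefinitely. Let $S$ be the number of lane reversals, that is, the number of steps $t\ge2$ with $y_t\ne y_{t-1}$.

**Theorem 4.** *At the fork, every such law satisfies*

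$$\mathbb E S\ge\frac{m^2-1}{4}.$$

*For each $m\ge1$, the right side is the infimum over finitely supported laws with mean $m$. For RDE$(k)$, we have exactly $\mathbb E S=(k-1)(k+2)/8$.*

These reversals occur even when $\epsilon=0$. If the delay window has a fixed duration in seconds, their number grows with the square of the control frequency.

Sub-chunks counteract this growth. Treat each block of $j$ steps as a single action, with $j$ dividing $k$ and the fork at a block boundary. The lane is constant within each block, so Theorem 4 applies with $k/j$ in place of $k$. A half-second window gives the following values.

| Deployment | Expected reversals |
|---|---|
| RDE at 20 Hz ($k=10$) | 13.5 |
| RDE at 60 Hz ($k=30$) | 116 |
| RDE at 60 Hz, with sub-chunks of five | 5 |
| Action chunking | 0 |

This agrees qualitatively with the high-frequency observation in [1]. It gives a possible mechanism for that observation, but does not establish its cause.

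**Unimodal policies.** The policies trained in [1] were close to unimodal. Our fork policy is not, and it does not meet the accuracy hypothesis of their Theorem 2, because the lane cannot be predicted in advance. A related cost remains when that hypothesis does hold.

Let a deterministic demonstrator hold a scalar position at zero. From position $e$, let the policy return $e+\epsilon g$ throughout the chunk, where $g$ is a standard Gaussian drawn once per query. This policy is 1-Lipschitz and has Wasserstein-1 error at most $\epsilon$. For the commands $e_t$ of a rollout, define

$$\mathrm{drift}=\lim_{t\to\infty}\frac{\mathbb E e_t^2}{t},\qquad\mathrm{jitter}=\lim_{t\to\infty}\frac1t\sum_{u=1}^t\mathbb E(e_u-e_{u-1})^2 .$$

**Theorem 5.** *For this policy, every law $w$ has drift $\epsilon^2/m$ and jitter at least $m\epsilon^2$. Hence*

$$\mathrm{drift}\times\mathrm{jitter}\ge\epsilon^4,$$

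*with equality for Markovian execution. RDE$(k)$ has jitter exactly $k\epsilon^2$. For AC$(k)$, drift and jitter both equal $\epsilon^2/k$.*

> **Takeaway 2: In this model, independent random delays trade drift for jitter.** No delay law improves their product over Markovian execution, while chunking improves it by a factor of $k^2$.

## 6 Going Below the Barrier with Feedback

Theorem 2 assumes that the choice of law does not react to the rollout. This assumption is necessary.

Consider the following rule on the fork task. For $t\le k$, use Delay$(k)$, and remember the first lane $y_1$. For $t>k$, use Delay$(k)$ if its input observation lies in lane $y_1$. Otherwise use RDE$(k)$.

**Theorem 6.** *There is an absolute constant $C$ such that, for large $H$ and a suitable $k=\Theta(H/\log H)$, this rule solves the fork task with probability $1-O(1/H)$ whenever $n\ge C\log H$.*

The rule uses two laws, for which blind switching needs tolerance $\Omega(H^{1/3})$. Its target lane $y_1$ is a fair sign, like the demonstrator's.

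> **Takeaway 3: On the fork task, one bit of feedback per step reduces the effective horizon from polynomial to logarithmic.** The bit records whether a stale observation agrees with the decision already made.

## 7 Conclusion

Under absolute position control, a chunk both shortens the chain of predictions and carries a decision across many steps. We have determined, on an explicit task, how well delays can do both at once. Several questions remain.

**Relative actions.** The benchmarks of [1, 6] use relative actions, under which a position accumulates all earlier commands. Our theorems do not cover that setting in general.

**Nonlinear aggregation.** Our schedules select or average predictions. Medians and majority votes depend on the predicted values and fall outside Theorem 2. We do not know the optimal depth for such rules, or whether Theorem 6 is tight.

**An experimental test.** We ran no experiments. Theorem 4 predicts quadratically many reversals in the window length whenever an absolute command records a persistent random choice. Counting reversals at several control frequencies would test this mechanism directly.

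## A Lower Bounds for Delay Schedules

Both proofs rest on Lemma 1, which is stated and proved after them.

**Proof of Theorem 1.** Condition on all the lags. The action $a_t$ is obtained from $a_{t-L_t}$ by the demonstrator's $L_t$-step transition kernel, using randomness independent of $a_{t-L_t}$. Induction from the deterministic run-up gives $a_t\sim\mu_t$.

If the lineages of $t$ and $t'$ have different roots, then they are disjoint. In that case $a_t$ and $a_{t'}$ are functions of the randomness attached to disjoint sets of observations, so their conditional joint law is $\mu_t\otimes\mu_{t'}$. By convexity, the total variation distance in the theorem is at most the probability that $t$ and $t'$ share a root. Average over $t$ and $t'$, discard the event $\{\max_tN_t>n\}$, and apply Lemma 1 with $A=[H]$. ∎

**Proof of Theorem 2.** For $x\le0<x+\ell$, let $\xi_{x,\ell}$ be the lane in the lag-$\ell$ prediction made from $a_x$. These signs are fair and independent of $(Z,W)$. Signs with different $x$ are independent.

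For $t\ge1$, we have $h_t=\epsilon+\sum_\ell W_t(\ell)h_{t-\ell}$. Likewise, $y_t$ is the $W_t$-average of the values $y_{t-\ell}$, where $\xi_{t-\ell,\ell}$ replaces $y_{t-\ell}$ if $t-\ell\le0$. Let $\sigma_t$ be the sign attached to the last move of a lineage from $t$. Unrolling the two recursions gives

$$h_t=\epsilon\,\mathbb E[N_t\mid W],\qquad y_t=\mathbb E[\sigma_t\mid W,\xi].$$

We now discard the deep lineages. Put

$$\tilde y_t=\mathbb E\big[\sigma_t\mathbf 1\{N_t\le4n\}\mid W,\xi\big],\qquad Y=\frac1{|I|}\sum_{t\in I}\tilde y_t .$$

Markov's inequality gives $|y_t-\tilde y_t|\le h_t/(4n\epsilon)$. On success, the average of $y_t$ over $I$ has absolute value at least $1/2$, and the average of $h_t$ over $I$ is at most $n\epsilon$. Hence $|Y|\ge1/4$ on success, and $\mathcal J\le16\,\mathbb E Y^2$.

Take two lineages with uniform starting points in $I$, independent of each other given $W$. Write $N,N'$ for their depths and $\sigma,\sigma'$ for their signs. Then

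$$\mathbb E Y^2=\mathbb E\big[\sigma\sigma'\mathbf 1\{N,N'\le4n\}\big]\le\Pr(N,N'\le4n\text{ and the roots agree}),$$

because signs at different roots are independent and centered. Since $|I|\ge H/2$, Lemma 1 with $A=I$ gives both bounds on $\mathcal J$.

Now suppose that $\mathcal J\ge1/2$. Then

$$H\le64\,\Gamma_b(4n)\le64(b+1)\binom{4n+b+1}{b+1}\le64(b+1)\Big[e\Big(1+\frac{4n}{b+1}\Big)\Big]^{b+1}.$$

We have $e\,(64(b+1))^{1/(b+1)}\le e\sqrt{128}<32$. Therefore $1+4n/(b+1)\ge H^{1/(b+1)}/32$. If $H^{1/(b+1)}\ge64$, this implies $4n/(b+1)\ge H^{1/(b+1)}/64$, as claimed. ∎

**Imperfect tracking.** With tracking fraction $\alpha$, the positions reached obey the same recursions, with weights $(1-\alpha)\mathbf 1\{\ell=1\}+\alpha W_t(\ell)$ and bias $\alpha\epsilon$. These weights again come from $b$ laws. The only other change is that $\xi_{0,1}$ is multiplied by a factor in $[0,1]$ determined by $W_1$. Given $W$, the proof uses only that the values at the roots are centered, bounded by one, and independent across roots. It therefore applies with truncation at depth $\lceil4n/\alpha\rceil$.

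**Lemma 1.** *Consider a schedule with $b$ laws and a nonempty set $A\subseteq[H]$. Take two lineages with uniform starting points in $A$, independent of each other given $W$. The probability that both have depth at most $n$ and share a root is at most $\Gamma_b(n)/|A|$. If all expected weights are at most $1/M$, this probability is also at most $1/|A|+2n/M$.*

*Proof.* Condition on $Z$, and let $w_z$ be the mean of $\nu_z$. It suffices to bound the probability that the two paths intersect within their first $n$ moves.

*Decoupling.* This event is a disjoint union over pairs of initial segments, each with at most $n$ moves, that end at the same point and have no other common point. The moves in such a pair all leave from distinct times. The vectors $W_x$ are independent, so the expected product of the weights of these moves equals the product of their expected weights. The intersection probability is therefore the same as for two *independent* chains that move from $x$ by a lag drawn from $w_{Z_x}$. We work with these chains from now on.

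*Counting.* Condition on the first chain. Let $P$ be the set of points that it visits within its first $n$ moves, so that $|P|\le n+1$.

To generate the second chain, first draw $b$ independent stacks, where stack $z$ is an infinite sequence of independent samples from $w_z$. Then draw the starting point, independently of the stacks. When the chain is at $x$, it takes the next unused entry of stack $Z_x$ as its lag. This produces the correct law.

Let $S_z(j)$ be the sum of the first $j$ entries of stack $z$. Wherever the chain starts, its displacement after at most $n$ moves lies in the set

$$Q=\{S_1(n_1)+\dots+S_b(n_b):\ n_z\ge0,\ n_1+\dots+n_b\le n\}.$$

This set has at most $\binom{n+b}{b}$ elements, and it does not depend on the starting point. An intersection requires the starting point to lie in $P+Q$. This has probability at most $|P||Q|/|A|\le\Gamma_b(n)/|A|$.

*The second bound.* The starting points agree with probability $1/|A|$. Otherwise, reveal the chains by always moving the one at the larger time. An intersection within $n$ moves of each chain means that one of the first $2n$ revealed moves lands on the other chain. Each move does so with conditional probability at most $1/M$. ∎

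## B A Matching Schedule

**Proof of Theorem 3.** Put $\rho=(H/648)^{1/(b+1)}$, so that $\rho\ge2$. Let $\ell_i=\lfloor\rho^i\rfloor$ and $k=\ell_b$. A period consists of phases $1,\dots,b$, in this order. Phase $i$ lasts $81\ell_{i+1}$ steps and uses lags uniform on $[\ell_i]$. Since $\rho^i/2\le\ell_i\le\rho^i$, the period has length between $H/16$ and $H/4$.

*The divider.* Some complete period lies within $[1,H/2]$. Let it begin at step $c+1$, and set $v=c+80\ell_2$. We claim that $t-L_t>v-\ell_1$ for every $t>v$. There are three cases.

- In phase 1 of this period, the lag is at most $\ell_1$.
- In phase $i\ge2$ of this period, the lag is at most $\ell_i$. At least $\ell_i$ steps of phase $i-1$ come after $v$, so $t-v>\ell_i$.
- After this period, $t-v>\ell_{b+1}\ge k$.

Thus every lineage from a step after $v$ passes through the window $(v-\ell_1,v]$.

The event that all lineages from this window merge at a time greater than $c$ depends only on the lags in $(c,v]$. These lags are uniform on $[\ell_1]$. By Lemma 2 and Markov's inequality, the event fails with probability at most $4\ell_1^2/(80\ell_2)\le1/20$. When it occurs, all steps after $v$ descend from one positive step, and so they share its lane.

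*The ceiling.* Divide each lag along a lineage by the window size $\ell_i$ of the phase from which it leaves. The lags leaving from one occurrence of phase $i$ sum to at most $81\ell_{i+1}+\ell_i$. Their normalized sum is thus at most $162\rho+1$. The episode meets at most 17 periods, so the normalized lags along any lineage sum to at most

$$17b(162\rho+1)\le2800\,b\rho\le n/4 .$$

Extend the schedule periodically to all integers, and continue each lineage past its root. The normalized lags along a lineage lie in $[0,1]$, and each has conditional mean at least $1/2$ given the previous ones. By the Azuma–Hoeffding inequality, the first $n$ of them sum to at most $n/4$ with probability at most $e^{-n/8}$. Hence

$$\Pr\big(\max_{t\le H}N_t>n\big)\le He^{-n/8}\le1/20,$$

where we used $\log H\le7+2b\rho$ and $n/8\ge1400\,b\rho$. Since $h_t=\epsilon N_t$, the two estimates give $\mathcal J\ge0.9$. ∎

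**Lemma 2.** *Give every integer an independent lag uniform on $[\ell]$, and follow lineages without stopping. Let $v-G$ be the largest point common to the lineages of $v-\ell+1,\dots,v$. Then $\mathbb EG\le4\ell^2$.*

*Proof.* Place a token on each of these $\ell$ points. Repeatedly move the largest token by its lag, and merge tokens that coincide. The tokens always fit in $\ell$ consecutive integers. When there are $j$ tokens, a move therefore causes a merger with probability $(j-1)/\ell$.

For $1\le i\le\log_2\ell$, let stage $i$ consist of the moves made while $2^i\le j<2^{i+1}$. The expected number of moves in this stage is at most $2^i\ell/(2^i-1)\le2\ell$.

Any $2^i-1$ consecutive moves in stage $i$ leave some initially occupied point still occupied. They therefore lower the position of the largest token by at most $\ell$. Since $G$ is the total decrease in this position,

$$\mathbb EG\le\sum_{1\le i\le\log_2\ell}\ell\Big(\frac{2\ell}{2^i-1}+1\Big)\le\frac{10}{3}\ell^2+\ell\log_2\ell\le4\ell^2.\qquad∎$$

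## C Reversals and Jitter

**Proof of Theorem 4.** Recall that $y_t=0$ for $t\le0$. Let $\mathcal F_t$ be the history through step $t$. Fresh signs are centered, so $\mathbb E[y_t\mid\mathcal F_{t-1}]=\sum_\ell w(\ell)y_{t-\ell}$. With $L\sim w$, define

$$V_t=\sum_{j\ge0}\Pr(L>j)\,y_{t-j}.$$

Then $V_0=0$, $|V_t|\le m$, and $V_t-V_{t-1}=y_t-\mathbb E[y_t\mid\mathcal F_{t-1}]$. So $V$ is a bounded martingale.

For $t\ge2$, put $p_t=\Pr(y_t\ne y_{t-1}\mid\mathcal F_{t-1})$. The conditional variance of $y_t$ is $4p_t(1-p_t)$, and $y_1$ has variance one. Therefore

$$\mathbb EV_\infty^2=1+4\sum_{t\ge2}\mathbb E[p_t(1-p_t)].\tag{1}$$

If $\mathbb ES=\infty$, the lower bound is immediate. Otherwise the lane is eventually constant, so $|V_\infty|=m$. Since $\mathbb ES=\sum_{t\ge2}\mathbb Ep_t$, equation (1) gives $m^2\le1+4\,\mathbb ES$.

For sharpness, note that $1-p_t\ge w(1)$. When $w(1)>0$, equation (1) and $|V_\infty|\le m$ give $\mathbb ES\le(m^2-1)/(4w(1))$. Take the law on $\{1,k\}$ with mean $m$, and let $k\to\infty$. Then $w(1)\to1$.

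For the exact formula, extend the lags to all integers. Follow the lineages of $t$ and $t-1$, always moving the one at the larger time. Suppose that they meet at $t-T$ after $D$ moves in total, with $T=D=\infty$ if they never meet. The law of $(T,D)$ does not depend on $t$. The revealed lags are independent with law $w$, and they sum to $2T-1$. Wald's identity gives $m\,\mathbb ED=2\,\mathbb ET-1$, where both sides may be infinite.

If $T<t$, then $y_t=y_{t-1}$. Otherwise these two lanes are independent fair signs. Hence $\mathbb ES=\frac12\sum_{t\ge2}\Pr(T\ge t)=\frac12(\mathbb ET-1)$, and so

$$m\,\mathbb ED=1+4\,\mathbb ES.\tag{2}$$

For RDE$(k)$, the gap between the lineages stays in $[k]$ until they meet. Each move closes it with probability exactly $1/k$, so $\mathbb ED=k$. Substituting $m=(k+1)/2$ in (2) gives $\mathbb ES=(k-1)(k+2)/8$. ∎

**Proof of Theorem 5.** We have $e_t=e_{t-L_t}+\epsilon g_t$, where the $g_t$ are independent standard Gaussians and $e_t=0$ for $t\le0$. Thus $\mathbb Ee_t^2=\epsilon^2\,\mathbb EN_t$. The elementary renewal theorem gives drift $\epsilon^2/m$.

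In the difference $e_t-e_{t-1}$, the noise on the common part of the two lineages cancels. One independent term remains for each of the $D$ moves above that leaves from a positive time. By translation invariance and monotone convergence, $\mathbb E(e_t-e_{t-1})^2\to\epsilon^2\,\mathbb ED$. Equation (2) and Theorem 4 give $\mathbb ED\ge m$, and we showed that $\mathbb ED=k$ for RDE$(k)$. Markovian execution is the case $k=1$.

Under AC$(k)$, the command changes once every $k$ steps, by an independent increment of variance $\epsilon^2$. Drift and jitter are therefore both $\epsilon^2/k$. ∎

## D The Feedback Rule

**Proof of Theorem 6.** Set $j=\lceil5\log H\rceil$ and $k=\lfloor H/(2j+2)\rfloor$. Draw in advance an independent lag $U_t$, uniform on $[k]$, for every integer $t$. The rule uses $U_t$ whenever it calls RDE at step $t$.

*The divider.* Call step $t$ *wrong* if $y_t\ne y_1$. The first $k$ steps have distinct roots, so their lanes are independent fair signs. By Hoeffding's inequality, at most $2k/3$ of them are wrong, except with probability $e^{-k/18}$. Assume that this holds.

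A step $t>k$ can be wrong only if step $t-k$ is wrong. The number of wrong steps in a sliding window of length $k$ therefore never increases. Consequently, each call of RDE copies a wrong step with conditional probability at most $2/3$.

A wrong step in $(jk,(j+1)k]$ requires $j$ successive failed calls in its residue class modulo $k$. The probability that such a step exists is at most $k(2/3)^j\le1/H$. If none exists, then every step after $jk\le H/2$ is in lane $y_1$.

*The ceiling.* If $N_t>n$ for some $t\le H$, then the first $n$ lags along its lineage sum to less than $H$. This path is one of at most $H2^n$ candidates. A candidate is specified by its starting point and by a choice, at each move from a point $x$, between the lags $k$ and $U_x$.

For a fixed candidate, the lags are independent. Each stochastically dominates a uniform variable on $[0,k]$. They therefore sum to less than $H$ with probability at most $(H/k)^n/n!$. A union bound gives

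$$\Pr\big(\max_{t\le H}N_t>n\big)\le H\Big(\frac{2eH}{kn}\Big)^n .$$

For $n\ge2e^2H/k$, the right side is at most $He^{-n}\le1/H$, because $H/k\ge10\log H$. Finally, $H/k=O(\log H)$ and $h_t=\epsilon N_t$. The total failure probability is at most $2/H+e^{-k/18}=O(1/H)$. ∎
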